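# Multiscale Adaptive Proximal Point Algorithms for Total Variation Image Restoration with Polylogarithmic Dependence on the Image Size

Claude

*Autonomous unpublished manuscript*

**Abstract** Chen, Wu and Yu proved global convergence and an $O(1/N)$ rate for adaptive proximal point algorithms (APPA) in total variation restoration. For their primal-dual scheme on $n$ pixels, the constant in this rate is at least of order $\sqrt n\,\|y^*-y^1\|$, where $y^1$ is the initial image and $y^*$ a solution. We modify the method so that its metric follows the Haar coefficients of the iterates, while the proximal matrices remain adaptive and nonsymmetric. For the unconstrained isotropic model on a square grid, with any blur matrix $B$ and any fidelity weight $\lambda>0$, the new method converges to a saddle point. Its explicit version has objective error
$$O\left(\frac{\lambda\|B\|^2\|y^*-y^1\|^2}{N^2}+\frac{V\log^2n}{N}\right),$$
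where $V$ is a given upper bound on the total variation of $y^*$. An iteration costs $O(n)$ operations and one product with each of $B$ and $B^T$. For denoising, relative accuracy $\varepsilon$ is reached in $O(n\log^2n/\varepsilon)$ operations, for all data and all $\lambda$, without knowledge of $V$. The original scheme can need order $\sqrt n$ iterations to come within a factor two of the optimal value.

**Keywords** Total Variation, Image Restoration, Proximal Point Algorithm, Variable Metric, Haar Basis

**AMS 2010 subject classifications** 68U10, 90C25, 65K15

## 1. Introduction

A blurred and noisy picture $z\in\mathbb R^n$ is commonly described by
$$z=By^\natural+\text{noise},\tag{1}$$
where $y^\natural$ is the unknown image and $B$ is a matrix. The model of Rudin, Osher and Fatemi [23] estimates $y^\natural$ by solving
$$P^*=\min_{y\in\mathbb R^n}P(y),\qquad P(y)=\mathrm{TV}(y)+g(y),\qquad g(y)=\frac\lambda2\|By-z\|^2.\tag{2}$$
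Here $\lambda>0$, $\mathrm{TV}(y)=\sum_{l=1}^n\|A_l^Ty\|$, and $A_l^Ty\in\mathbb R^2$ is the discrete gradient at pixel $l$. With $A=[A_1,\dots,A_n]$ and $\mathcal X=\{x\in\mathbb R^{2n}:\|x_l\|\le1\text{ for all }l\}$, problem (2) becomes
$$\min_{y\in\mathbb R^n}\max_{x\in\mathcal X}\ \Phi(x,y):=y^TAx+g(y).\tag{3}$$

Chambolle [3] and Beck and Teboulle [2] developed gradient methods based on the dual denoising problem. Zhu and Chan [26] applied a primal-dual iteration to (3), and Chambolle and Pock [4] proved an $O(1/N)$ rate for its extrapolated form. He and Yuan [14] interpreted such iterations as proximal predictions followed by corrections. In [6], Chen, Wu and Yu let the nonsymmetric proximal matrix change at every step. They obtained convergence and an $O(1/N)$ rate, and suggested from their experiments that $O(1/N^2)$ may hold in some cases.

The resulting bounds on $P-P^*$ have the form $\sqrt n\,\|y^*-y^1\|/N$. The same term appears in the accelerated method of Chen, Lan and Ouyang [5], and Ouyang and Xu [21] showed that a term of this kind is unavoidable for a general coupling matrix. When a fixed scene is sampled more finely, it makes the iteration bound grow like $\sqrt n$. Halpern acceleration [18] also works in Euclidean metrics. The local linear rates in [10, 12, 17] require nondegeneracy assumptions and have constants that depend on the instance.

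The closest results on the dependence on $n$ are the following. Jacobs, Léger, Li and Osher [15] preconditioned with the Laplacian. For denoising of bounded data with bounded variation, they obtained a grid-independent count of order $\varepsilon^{-3/2}$. Chin, Madry, Miller and Peng [7] reached relative accuracy $\varepsilon$ for denoising in $\tilde O(n^{4/3}\varepsilon^{-8/3})$ operations.

In this paper we replace the constant $\sqrt n\,\|y^*-y^1\|$ by the total variation of the solution, up to logarithmic factors, for an arbitrary blur. The Euclidean distance to the solution then enters only a term of order $1/N^2$. Under grid refinement the iteration count is $O(\varepsilon^{-1}\log^2n)$. This requires a change in the algorithm of [6], as we show in Section 4.2.

Several ideas come from earlier work.

- Weighting bounded dual variables by the size of $\ell_1$ variables, in combination with a hierarchical preconditioner, is Sherman's area-convexity approach to network flows [24]; see also [9, 16].
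- The connection between total variation and Haar coefficients is classical [8], and unbalanced Haar bases appear in [13].
- We use the hyperbolic potential of [11], a correction in mirror coordinates as in [25], dual averaging [20], and Nesterov acceleration [19] in the form of [1, 5].

Our contribution is the explicit coupled potential (13), the prediction-correction method built on it, and the resulting theorems for (2).

Section 2 recalls the APPA and factors the discrete gradient. Section 3 states the new algorithm and proves its convergence and rate. Section 4 gives an explicit implementation, complexity bounds and comparisons. Section 5 concludes.

## 2. Preliminaries

Images have $\nu\times\nu$ pixels, with $\nu\ge2$ and $n=\nu^2$. The gradient uses forward differences with Neumann or periodic boundary conditions. Thus $2\le\|A\|^2\le8$, and $\ker A^T$ is spanned by the constant image $\mathbf 1$. We write $\|\cdot\|$ for the Euclidean norm and $\|u\|_H^2=u^THu$. We fix $L>0$ with $L\ge\lambda\|B\|^2$.

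### 2.1. The VI reformulation of (3)

Put $\Omega=\mathcal X\times\mathbb R^n$, $\omega=(x,y)$ and $F(\omega)=(-A^Ty,\ Ax+\nabla g(y))$. The saddle points of (3) are the points $\omega^*\in\Omega$ with
$$(\omega-\omega^*)^TF(\omega^*)\ge0,\qquad\forall\omega\in\Omega.$$
They form a nonempty closed convex set $\Omega^*$, on which $By$ is constant. If $B\mathbf 1\ne0$, then $P$ is coercive and $\Omega^*$ is compact. If $B\mathbf 1=0$, then $\Omega^*$ is invariant under adding constants to $y$, and its part with $\mathbf 1^Ty=0$ is compact.

For $\bar\omega=(\bar x,\bar y)\in\Omega$ we estimate the gap $\Phi(x,\bar y)-\Phi(\bar x,y)$. It controls both the VI error used in [6] and the objective error:
$$(\bar\omega-\omega)^TF(\omega)\le\Phi(x,\bar y)-\Phi(\bar x,y),\qquad P(\bar y)-P(y)\le\max_{x\in\mathcal X}\Phi(x,\bar y)-\Phi(\bar x,y).\tag{4}$$
The first inequality follows from convexity of $g$, and the second from $P=\max_{x\in\mathcal X}\Phi(x,\cdot)$. If the gap is nonpositive for all $(x,y)\in\Omega$, then $\bar\omega\in\Omega^*$.

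### 2.2. The APPA method

The method of [6] fixes a symmetric positive definite matrix $H$ and iterates
$$\begin{aligned}&\tilde\omega^k\in\Omega,\quad(\omega-\tilde\omega^k)^T\big(F(\tilde\omega^k)+M_k(\tilde\omega^k-\omega^k)\big)\ge0\quad\forall\omega\in\Omega,\\&\omega^{k+1}=\omega^k-\alpha_kH^{-1}M_k(\omega^k-\tilde\omega^k).\end{aligned}\tag{5}$$
The step $\alpha_k$ is a projection step length multiplied by $\gamma\in(0,2)$. The assumptions are
$$\omega^TM_k\omega\ge c_0\|\omega\|^2\ \ \forall\omega,\qquad\|M_k^TH^{-1}M_k\|\le m,\tag{6}$$
with $c_0,m>0$. Theorems 2 and 3 of [6] give convergence and, for an average $\bar\omega^N$ of the predictors,
$$(\bar\omega^N-\omega)^TF(\omega)\le\frac{m}{2c_0\gamma N}\|\omega-\omega^1\|_H^2.\tag{7}$$
We quote (7) in the form that the telescoping argument of [6] supports, with the squared norm and with averaging weights $\alpha_k$. The primal-dual scheme implemented there uses
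$$M_k=\begin{pmatrix}\tau^{-1}I&-\theta_kA^T\\-A&\sigma^{-1}I\end{pmatrix},\qquad H=\begin{pmatrix}\tau^{-1}I&0\\0&\sigma^{-1}I\end{pmatrix}.\tag{8}$$

### 2.3. A multiscale factorization of the gradient

Starting from the whole grid, split rectangles until only single pixels remain. A rectangle $R$ with sides $p\ge q$ and $p\ge2$ is cut into $R'$ and $R''$, with sides $(p',q)$ and $(p'',q)$, where $p'=\lfloor p/2\rfloor$ and $p''=\lceil p/2\rceil$.

Since $p/p'\le3$, induction shows that every rectangle has aspect ratio at most $3$. Exactly $n-1$ rectangles $R_1,\dots,R_{n-1}$ are split. Each pixel lies in at most
$$J=2\lceil\log_2\nu\rceil\le\log_2n+2$$
of them. For $R=R_j$ define
$$h_j=\frac{p''}p\mathbf 1_{R'}-\frac{p'}p\mathbf 1_{R''}.$$
Each $h_j$ has mean zero and is constant on $R'$ and on $R''$. Hence $\mathbf 1,h_1,\dots,h_{n-1}$ is an orthogonal basis.

Define matrices $C\in\mathbb R^{(n-1)\times n}$ and $G\in\mathbb R^{2n\times(n-1)}$ by
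$$(Cy)_j=\mathrm{TV}(h_j)\frac{h_j^Ty}{\|h_j\|^2},\qquad G_{lj}=\frac{A_l^Th_j}{\mathrm{TV}(h_j)}\in\mathbb R^2.$$
With $\kappa_j=\mathrm{TV}(h_j)/\|h_j\|$, these definitions give
$$A^T=GC,\qquad\sum_l\|G_{lj}\|=1,\qquad CC^T=\mathrm{diag}(\kappa_j^2).\tag{9}$$
In particular,
$$\|G^Tx\|_\infty\le1,\qquad\forall x\in\mathcal X.\tag{10}$$

**Lemma 1**
We have $\|C\|\le7$. For every image $y$,
$$|(Cy)_j|\le5\sum_{l\in R_j}\|A_l^Ty\|,\qquad\|Cy\|_1\le5J\,\mathrm{TV}(y).\tag{11}$$

*Proof.* The total variation of the indicator of a rectangle is at most its perimeter. Therefore
$$\mathrm{TV}(h_j)\le\frac{2p''(p'+q)+2p'(p''+q)}p\le p+2q\le5q.$$
Also $\|h_j\|^2=p'p''q/p\ge2pq/9$. Since $1\le p/q\le3$,
$$\kappa_j^2\le\frac92\Big(\frac pq+4+\frac{4q}p\Big)\le\frac{81}2<49.$$

The number $h_j^Ty/\|h_j\|^2$ is the difference between the means of $y$ on $R'$ and on $R''$. Divide $R_j$ into $q$ lines of length $p$. Two values of $y$ on one line differ by at most the sum of $\|A_l^Ty\|$ along that line. Averaging over the lines gives
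$$\frac{|h_j^Ty|}{\|h_j\|^2}\le\frac1q\sum_{l\in R_j}\|A_l^Ty\|.$$
This proves the first inequality in (11). Summing over $j$ proves the second. $\square$

## 3. Proposed Algorithm and Its Convergence

### 3.1. Algorithm

We introduce a variable $\xi\in\mathbb R^{n-1}$ that tracks $Cy$, and write $u=(x,\xi)$. The correction acts on a state $s=(a,b)\in\mathbb R^{2n}\times\mathbb R^{n-1}$.

Fix $\beta>0$ and a centre $\xi^\circ\in\mathbb R^{n-1}$. Define weights and a diagonal metric by
$$w_j=\beta\cosh b_j,\qquad W_l=\beta+\sum_j\|G_{lj}\|w_j,\qquad\|u\|_{H(s)}^2=\sum_lW_l\|x_l\|^2+\sum_j\frac{\xi_j^2}{w_j}.\tag{12}$$
The potential is
$$\phi(s)=2\sum_l\rho_l+\sum_jw_j+b^T\xi^\circ,\qquad\rho_l=\sqrt{\|a_l\|^2+W_l^2}.\tag{13}$$
It is smooth and convex, because each $W_l$ is smooth, positive and convex in $b$. Its gradient $(x,\xi)=\nabla\phi(s)$ is
$$x_l=\frac{2a_l}{\rho_l},\qquad\xi_j=\xi_j^\circ+\beta\sinh b_j\Big(1+2\sum_l\|G_{lj}\|\frac{W_l}{\rho_l}\Big).\tag{14}$$

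> **MAPPA: Multiscale Adaptive PPA with Correction Step**
>
> Choose $y^1\in\mathbb R^n$, and set $\bar y^0=y^1$ and $s^1=0$. For $k\ge1$ put
> $$u^k=\nabla\phi(s^k),\quad H_k=H(s^k),\quad\sigma_k=\frac k{2L},\quad\hat y^k=\frac{k-1}{k+1}\bar y^{k-1}+\frac2{k+1}y^k,$$
> and choose a matrix $M_k$.
>
> **Prediction Step:** Find $\tilde u^k=(\tilde x^k,\tilde\xi^k)\in\mathcal X\times\mathbb R^{n-1}$, $y^{k+1}$ and $\zeta^k$ such that
> $$(u-\tilde u^k)^T\left[\begin{pmatrix}-G\tilde\xi^k\\G^T\tilde x^k-\zeta^k\end{pmatrix}+M_k(\tilde u^k-u^k)\right]\ge0,\quad\forall u\in\mathcal X\times\mathbb R^{n-1},\tag{15a}$$
> $$y^{k+1}=y^k-\sigma_k\big(\nabla g(\hat y^k)+C^T\zeta^k\big),\qquad\zeta^k\in2\,\partial\|\cdot\|_1(Cy^{k+1}-\tilde\xi^k).\tag{15b}$$
>
> **Correction Step:** Set
> $$s^{k+1}=\frac k{k+1}\big(s^k-\alpha M_k(u^k-\tilde u^k)\big),\qquad\bar y^k=\frac{k-1}{k+1}\bar y^{k-1}+\frac2{k+1}y^{k+1}.\tag{15c}$$

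With $\Gamma_N=N(N+1)/2$, the output is
$$\bar x^N=\frac1{\Gamma_N}\sum_{k=1}^Nk\tilde x^k,\qquad\bar y^N=\frac1{\Gamma_N}\sum_{k=1}^Nky^{k+1}.$$

The matrices $M_k$ may be nonsymmetric and may depend on the whole history. Throughout this section they satisfy (6) measured in the moving metric. That is, there are $c_0,m>0$ such that, for all $k$ and $u$:

**A1:** $u^TM_ku\ge c_0\|u\|_{H_k}^2$.

**A2:** $\|M_ku\|_{H_k^{-1}}^2\le m\|u\|_{H_k}^2$.

The step length is
$$\alpha=\min\Big\{\frac18,\ \frac{c_0}{5m}\Big\}.\tag{16}$$

By A1, (15a)–(15b) is a strongly monotone mixed VI in $(\tilde u^k,y^{k+1})$, with the finite convex term $2\|Cy-\xi\|_1$. It therefore has a unique solution. Section 4 gives matrices for which this solution is explicit and $\alpha=1/40$.

If $\phi(s)$ were $\frac12s^TH^{-1}s$ and the factor $k/(k+1)$ were omitted, the first update in (15c) would be the correction in (5) with a constant step.

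The next lemma contains what we need about $\phi$ and its convex conjugate $\phi^*$. For $\delta\in\mathbb R^{n-1}$ put
$$\mathcal E(\delta)=4n\beta+\sum_j|\delta_j|\log\Big(1+\frac{2|\delta_j|}\beta\Big).$$

**Lemma 2**

(i) If $r=(a',b')$ and $\|b'\|_\infty\le3/8$, then
$$\phi(s+r)\le\phi(s)+r^T\nabla\phi(s)+\frac{15}4\|r\|_{H(s)^{-1}}^2.$$

(ii) If $u=(x,\xi)$ with $x\in\mathcal X$, then $s\mapsto\phi(s)-s^Tu$ is coercive, and $\phi^*(u)+\phi(0)\le\mathcal E(\xi-\xi^\circ)$.

*Proof.* (i) Let dots denote derivatives along the line $s+tr$. Since $|\sinh|\le\cosh$, the Cauchy–Schwarz inequality gives
$$\ddot W_l=\sum_j\|G_{lj}\|w_j(b_j')^2,\qquad\dot W_l^2\le W_l\ddot W_l.$$
Using $\rho_l\ge W_l$, we obtain
$$\ddot\rho_l\le\frac{\|a_l'\|^2+\dot W_l^2+W_l\ddot W_l}{\rho_l}\le\frac{\|a_l'\|^2}{W_l}+2\ddot W_l.$$
By (9), $\sum_l\ddot W_l=\sum_jw_j(b'_j)^2$. Hence
$$\ddot\phi\le2\sum_l\frac{\|a_l'\|^2}{W_l}+5\sum_jw_j(b_j')^2\le5\|r\|_{H(s+tr)^{-1}}^2.$$
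For $0\le t\le1$, each $w_j$ and each $W_l$ stays within a factor $e^{3/8}<3/2$ of its value at $s$. Taylor's formula proves (i).

(ii) Put $\delta=\xi-\xi^\circ$. Since $2\rho_l-a_l^Tx_l\ge\|a_l\|$,
$$\phi(s)-s^Tu\ge\sum_l\|a_l\|+\sum_j(\beta\cosh b_j-b_j\delta_j),$$
and the right side is coercive. Moreover,
$$\sup_t(t\delta_j-\beta\cosh t)=|\delta_j|\operatorname{arsinh}\frac{|\delta_j|}\beta-\sqrt{\beta^2+\delta_j^2}\le|\delta_j|\log\Big(1+\frac{2|\delta_j|}\beta\Big)-\beta.$$
Sum over $j$ and add $\phi(0)=2(2n-1)\beta+(n-1)\beta$. $\square$

### 3.2. Convergence

We use three quantities:
$$\begin{aligned}\mathcal G_N(x,y)&=\Phi(x,\bar y^N)-\Phi(\bar x^N,y),\\D_k(u)&=\phi(s^k)+\phi^*(u)-u^Ts^k\ \ge0,\\e_k&=\frac{c_0}4\|u^k-\tilde u^k\|_{H_k}^2+\|Cy^{k+1}-\tilde\xi^k\|_1.\end{aligned}$$
The following inequality takes the place of Fejér monotonicity.

**Theorem 1**
Assume A1 and A2. For every $(x,y)\in\Omega$ and $N\ge1$, with $u=(x,Cy)$,
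$$\Gamma_N\mathcal G_N(x,y)+\frac{N+1}\alpha D_{N+1}(u)+\sum_{k=1}^Nke_k\le L\|y-y^1\|^2+\frac1\alpha\sum_{k=1}^{N+1}\big(\phi^*(u)-\phi^*(u^k)\big).\tag{17}$$

*Proof.* Put $d^k=u^k-\tilde u^k$ and $v^k=M_kd^k$.

*The correction.* The variable $\xi$ is unconstrained in (15a), so the $\xi$-block of $v^k$ equals $G^T\tilde x^k-\zeta^k$. By (10) and (15b), its entries have absolute value at most $3$. Since $\alpha\le1/8$, Lemma 2(i) applies with $r=-\alpha v^k$.

Write $s'=s^k-\alpha v^k$. Using A2, (16) and A1,
$$\begin{aligned}\phi(s')&\le\phi(s^k)-\alpha(u^k)^Tv^k+\frac{15}4\alpha^2m\|d^k\|_{H_k}^2\\&\le\phi(s^k)-\alpha(\tilde u^k)^Tv^k-\frac{\alpha c_0}4\|d^k\|_{H_k}^2.\end{aligned}\tag{18}$$
On the other hand, $ks'=(k+1)s^{k+1}$. Convexity and the Fenchel equality for $u^{k+1}=\nabla\phi(s^{k+1})$ give
$$k\phi(s')\ge k\phi(s^{k+1})+(u^{k+1})^Ts^{k+1}=(k+1)\phi(s^{k+1})+\phi^*(u^{k+1}).$$
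Combine this with (18) and the identity $(k+1)u^Ts^{k+1}=ku^Ts^k-k\alpha u^Tv^k$. We get
$$k\alpha\Big[(\tilde u^k-u)^Tv^k+\frac{c_0}4\|d^k\|_{H_k}^2\Big]\le kD_k(u)-(k+1)D_{k+1}(u)+\phi^*(u)-\phi^*(u^{k+1}).$$
Since $s^1=0$, we have $D_1(u)=\phi^*(u)-\phi^*(u^1)$. Summation yields
$$\sum_{k=1}^Nk\Big[(\tilde u^k-u)^Tv^k+\frac{c_0}4\|d^k\|_{H_k}^2\Big]+\frac{N+1}\alpha D_{N+1}(u)\le\frac1\alpha\sum_{k=1}^{N+1}\big(\phi^*(u)-\phi^*(u^k)\big).\tag{19}$$

*The data term.* We have
$$\Gamma_k\bar y^k=\Gamma_{k-1}\bar y^{k-1}+ky^{k+1},\qquad\bar y^k-\hat y^k=\frac2{k+1}(y^{k+1}-y^k).$$
Expand $g$ at $\hat y^k$, and bound its linearization by $g$ at the points $\bar y^{k-1}$ and $y$. This gives
$$\Gamma_kg(\bar y^k)\le\Gamma_{k-1}g(\bar y^{k-1})+kg(y)+k\nabla g(\hat y^k)^T(y^{k+1}-y)+L\|y^{k+1}-y^k\|^2.$$
By (15b),
$$k\big(\nabla g(\hat y^k)+C^T\zeta^k\big)^T(y^{k+1}-y)=L\big(\|y^k-y\|^2-\|y^{k+1}-y\|^2-\|y^{k+1}-y^k\|^2\big).$$
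Substituting and summing, we obtain
$$\Gamma_N\big(g(\bar y^N)-g(y)\big)+\sum_{k=1}^Nk(\zeta^k)^TC(y^{k+1}-y)\le L\|y-y^1\|^2.\tag{20}$$

*The coupling.* Let $\Delta^k=Cy^{k+1}-\tilde\xi^k$, so that $(\zeta^k)^T\Delta^k=2\|\Delta^k\|_1$. From (15a), (9) and (10),
$$\begin{aligned}(\tilde u^k-u)^Tv^k+(\zeta^k)^TC(y^{k+1}-y)&\ge x^TG\tilde\xi^k-y^TA\tilde x^k+2\|\Delta^k\|_1\\&\ge(y^{k+1})^TAx-y^TA\tilde x^k+\|\Delta^k\|_1.\end{aligned}\tag{21}$$
Adding (19) and (20) and inserting (21) proves (17). $\square$

Since $\phi^*\ge-\phi(0)$ everywhere, Lemma 2(ii) shows that the right side of (17) is at most
$$L\|y-y^1\|^2+\frac{N+1}\alpha\,\mathcal E(Cy-\xi^\circ).\tag{22}$$

We can now prove convergence and identify the limit. Let
$$U^*=\{(x,Cy):(x,y)\in\Omega^*\}.$$
Since $C\mathbf 1=0$, Section 2.1 shows that $U^*$ is compact and convex.

**Theorem 2**
Assume A1 and A2. Then $(\bar x^N,\bar y^N)$ converges to a saddle point $(x^\dagger,y^\dagger)$ of (3). Both $u^k$ and $\tilde u^k$ converge to $(x^\dagger,Cy^\dagger)$, which is the unique minimizer of $\phi^*$ on $U^*$.

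*Proof.* The function $\phi^*$ is lower semicontinuous and finite on $U^*$. Choose a minimizer $u^\dagger=(x^*,Cy^*)$ with $(x^*,y^*)\in\Omega^*$. Since $\mathcal G_N(x^*,y^*)\ge0$, (17) and (22) give
$$D_{N+1}(u^\dagger)=O(1),\qquad\sum_{k=1}^Nke_k=O(N).$$
By the coercivity in Lemma 2(ii), $\{s^k\}$ is bounded. Thus $\{u^k\}$ is bounded and the matrices $H_k$ are uniformly positive definite.

The sequence $\{e_k\}$ is bounded, and summation by parts gives $\sum_{k\le N}e_k=O(\log(N+1))$. Put $\check u^k=(\tilde x^k,Cy^{k+1})$. Then $\|u^k-\check u^k\|=O(\sqrt{e_k}+e_k)$, so $\{\check u^k\}$ is bounded and
$$\frac1N\sum_{k=1}^N\|u^k-\check u^k\|\to0.\tag{23}$$

The averages $\bar u^N=(\bar x^N,C\bar y^N)=\Gamma_N^{-1}\sum_{k\le N}k\check u^k$ are bounded as well. This bounds the component of $\bar y^N$ orthogonal to $\mathbf 1$. Its mean is also bounded:

- If $B\mathbf 1\ne0$, this follows because $P(\bar y^N)$ is bounded, by (4), (17) and (22).
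- If $B\mathbf 1=0$, then (15b) preserves the mean.

By (17) and (22), $\limsup_N\mathcal G_N(x,y)\le0$ for every $(x,y)\in\Omega$. Hence every cluster point of $(\bar x^N,\bar y^N)$ lies in $\Omega^*$, and $\mathrm{dist}(\bar u^N,U^*)\to0$.

Another summation by parts gives
$$\frac1N\sum_{k=1}^N\check u^k=\frac{N+1}{2N}\bar u^N+\frac1{2N}\sum_{k=1}^{N-1}\bar u^k.$$
The right side is a convex combination, so its distance to the convex set $U^*$ tends to zero. By (23), the same is true of $N^{-1}\sum_{k\le N}u^k$. Jensen's inequality and lower semicontinuity now give
$$\liminf_{N\to\infty}\frac1N\sum_{k=1}^N\phi^*(u^k)\ge\phi^*(u^\dagger).$$

For $(x,y)=(x^*,y^*)$, the right side of (17) is therefore $o(N)$. It follows that $D_k(u^\dagger)\to0$ and $e_k\to0$. Every cluster point $s$ of $\{s^k\}$ then satisfies $\phi(s)+\phi^*(u^\dagger)=s^Tu^\dagger$, that is, $\nabla\phi(s)=u^\dagger$.

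Hence $u^k\to u^\dagger$, and $\tilde u^k$, $\check u^k$ and $\bar u^k$ have the same limit. Since $u^\dagger$ was an arbitrary minimizer, the minimizer is unique.

Finally, two cluster points of $\{\bar y^N\}$ have the same image under $C$, so they differ by a multiple of $\mathbf 1$. They also have the same image under $B$, and the same mean when $B\mathbf 1=0$. Thus they coincide. $\square$

### 3.3. Convergence rate

The next theorem is our main result.

**Theorem 3**
Assume A1 and A2. For every $(x,y)\in\Omega$ and $N\ge1$,
$$\Phi(x,\bar y^N)-\Phi(\bar x^N,y)\le\frac{2L\|y-y^1\|^2}{N(N+1)}+\frac{2\,\mathcal E(Cy-\xi^\circ)}{\alpha N}.\tag{24}$$
The right side also bounds $P(\bar y^N)-P(y)$ and the VI error in (4). If $\xi^\circ=0$, then for every minimizer $y^*$ of (2),
$$P(\bar y^N)-P^*\le\frac{2L\|y^*-y^1\|^2}{N(N+1)}+\frac2{\alpha N}\left[4n\beta+5J\,\mathrm{TV}(y^*)\log\Big(1+\frac{10\,\mathrm{TV}(y^*)}\beta\Big)\right].\tag{25}$$
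In particular, if $\beta=V/n$ with $V>0$ and $V\ge\mathrm{TV}(y^*)$, the bracket is at most
$$V\big(4+5J\log(1+10n)\big)=O(V\log^2n).$$

*Proof.* Discard the second and third terms on the left of (17), use (22), and divide by $\Gamma_N$. This gives (24). Its right side does not depend on $x$, so (4) gives the next assertion. By Lemma 1, $\|Cy^*\|_1\le5J\,\mathrm{TV}(y^*)$ and $\|Cy^*\|_\infty\le5\,\mathrm{TV}(y^*)$. Inserting these bounds in $\mathcal E$ proves (25). $\square$

An accurate estimate of $\mathrm{TV}(y^*)$ is not needed. Dividing $\beta$ by a fixed power of $n$ changes only the constant in the bound $O(V\log^2n)$.

## 4. Complexity Results for TV Image Restoration

### 4.1. An explicit primal-dual algorithm

Let $w_j^k$ and $W_l^k$ be the weights (12) at $s^k$. For any sequence $\theta_k\in[-1,1]$ take
$$M_k=3H_k+\begin{pmatrix}0&-\theta_kG\\-G^T&0\end{pmatrix}.\tag{26}$$
This has the same pattern as (8), and it allows the extrapolation rules of [6]. The Appendix shows that A1 and A2 hold with $c_0=2$ and $m=16$, and that the method takes the following form.

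> **MAPDA: Multiscale Adaptive Primal-Dual Algorithm**
>
> **Prediction Step:** Compute $(x^k,\xi^k)$ from (14). Then set
> $$y'=y^k-\sigma_k\lambda B^T(B\hat y^k-z),\qquad\xi'_j=\xi_j^k-\tfrac13w_j^k(G^Tx^k)_j,$$
> $$\zeta_j^k=\mathrm{Proj}_{[-2,2]}\left(\frac{(Cy'-\xi')_j}{\sigma_k\kappa_j^2+w_j^k/3}\right),$$
> $$y^{k+1}=y'-\sigma_kC^T\zeta^k,\qquad\tilde\xi_j^k=\xi_j'+\tfrac13w_j^k\zeta_j^k,$$
> $$\tilde x_l^k=\mathrm{Proj}_{\|\cdot\|\le1}\left(x_l^k+\frac{\big[G\big(\tilde\xi^k+\theta_k(\tilde\xi^k-\xi^k)\big)\big]_l}{3W_l^k}\right).$$
>
> **Correction Step:** Apply (15c) with $\alpha=1/40$.

We count real arithmetic operations, square roots and exponentials at unit cost. By Lemma A2, an iteration needs $O(n)$ operations and one product with each of $B$ and $B^T$. No linear system is solved, and $B$ need not be a convolution.

For denoising, Theorem 3 gives a relative error bound that does not depend on the data or on $\lambda$.

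**Corollary 1**
Let $B=I$ and let $z$ be nonconstant. Put
$$P_0=\frac12\min\Big\{\mathrm{TV}(z),\ \frac{\lambda\,\mathrm{TV}(z)^2}{8n}\Big\}.$$
Run MAPDA with $L=\lambda$, $y^1=z$, $\xi^\circ=0$ and $\beta=P_0/n$. Then
$$\frac{P(\bar y^N)-P^*}{P^*}\le\frac4{N^2}+\frac{80}N\big(4+5J\log(1+160n^3)\big).$$
For $0<\varepsilon\le1$, an image with $P\le(1+\varepsilon)P^*$ is thus found in $O(n\log^2n/\varepsilon)$ operations. (A constant $z$ is itself optimal.)

*Proof.* Put $Z=\mathrm{TV}(z)$. For any $y$ and any $t\in[0,1]$,
$$P(y)\ge t\big(Z-\sqrt{8n}\|y-z\|\big)+\frac\lambda2\|y-z\|^2\ge tZ-\frac{4nt^2}\lambda.$$
The choice $t=\min\{1,\lambda Z/(8n)\}$ gives $P^*\ge P_0$.

Any two entries of $z$ differ by at most $\sqrt2Z$. Evaluating $P$ at $z$ and at the constant image $z_1\mathbf 1$ gives
$$P^*\le\min\{Z,\lambda nZ^2\}\le16n^2P_0.$$
Now apply (25), using $\mathrm{TV}(y^*)\le P^*$ and $\lambda\|y^*-z\|^2\le2P^*$. $\square$

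When $B$ is injective, the accelerated method of [4] has rate $O(1/N^2)$, with a constant proportional to $n$. Restarting MAPDA replaces $n$ by the number of edge pixels, up to logarithmic factors.

**Corollary 2**
Suppose that $\lambda B^TB\succeq\mu I$ with $\mu>0$, and that $A_l^Ty^*\ne0$ for at most $n_0$ pixels, where $n_0\ge1$. Suppose that $\mu$, $n_0$ and a bound $\varepsilon_0\ge P(y^1)-P^*$ are known. For $0<\varepsilon<\varepsilon_0$, the restarted MAPDA described in the proof reaches $P-P^*\le\varepsilon$ within
$$O\left(\sqrt{\frac L\mu}\log\frac{2\varepsilon_0}\varepsilon+\sqrt{\frac{n_0\log^3n}{\mu\varepsilon}}\right)$$
iterations.

*Proof.* Suppose $P(y)-P^*\le\eta$. Then $\|y-y^*\|^2\le2\eta/\mu$.

By (11), $Cy^*$ has at most $n_0J$ nonzero entries. Let $\xi^\circ$ be a best Euclidean approximation of $Cy$ with at most $n_0J$ nonzero entries. Then $\|\xi^\circ-Cy^*\|\le2\|C(y-y^*)\|$, and Lemma 1 gives
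$$\|\xi^\circ-Cy^*\|_1\le14\sqrt{2n_0J}\,\|y-y^*\|\le28\sqrt{n_0J\eta/\mu}=:V_\eta.$$
Restart from $y$ with this centre and with $\beta=V_\eta/n$. By (24), the error after $N$ iterations is at most
$$\frac{4L\eta}{\mu N^2}+\frac{80V_\eta\big(4+\log(1+2n)\big)}N.$$
This is at most $\eta/2$ for some $N=O\big(\sqrt{L/\mu}+\sqrt{n_0\log^3n/(\mu\eta)}\big)$. Sum over the values $\eta=2^{-i}\varepsilon_0$ that exceed $\varepsilon$. $\square$

### 4.2. Comparison with fixed metrics

We first show that the polynomial dependence on $n$ in [6] belongs to the scheme itself.

**Proposition 1**
Let $\nu$ be divisible by $4$, $B=I$ and $\lambda=2/\nu$. Let $z$ equal $-1$ on the left half of the grid and $1$ on the right half. Run (5) with the matrices (8) from $\omega^1=(0,z)$, with any parameters and step lengths, even if they vary with $k$. If $N<\sqrt n/12$, then every convex combination $y$ of the primal iterates and predictors from the first $N$ iterations satisfies $P(y)\ge2P^*$.

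*Proof.* The vector $A^Tz$ is supported in columns $\nu/2$ and $\nu$. The prediction is
$$\tilde y^k-z=\frac{y^k-z-\sigma Ax^k}{1+\sigma\lambda},\qquad\tilde x^k=\mathrm{Proj}_{\mathcal X}\Big(x^k+\tau A^T\big(\tilde y^k+\theta_k(\tilde y^k-y^k)\big)\Big).$$
Each of these two steps, and the correction, moves information by at most one column. After $N$ iterations, all generated points therefore agree with $(0,z)$ in the columns at cyclic distance greater than $3N$ from columns $\nu/2$ and $\nu$.

Hence $y=-1$ in column $\nu/4$ and $y=1$ in column $3\nu/4$. This gives $P(y)\ge2\nu$, whereas $P^*\le P(0)=\nu$. $\square$

On the same instance, Corollary 1 gives any fixed relative accuracy in $O(\log^2n)$ iterations.

Next we allow an arbitrary fixed $H$, including nonlocal preconditioners. We require only the first block column of the proximal matrix to have the usual form, which leads to a primal step followed by pixelwise projections. Even then, the constant in (7) cannot be made comparable to the total variation.

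**Proposition 2**
Let $H$ be symmetric positive definite and let $M$ satisfy (6). Suppose that $M(x,0)=(Tx,-Ax)$ for all $x$, where $T=\mathrm{diag}(t_lI_2)$. Put
$$\Theta(y)=\max_{x\in\mathcal X}\frac m{c_0}\|(x,y)\|_H^2.$$
Then some indicator $y$ of a proper vertical strip satisfies $\Theta(y)\ge\sqrt{\nu-1}\,\mathrm{TV}(y)$. Some indicator $y$ of one pixel satisfies $\Theta(y)\ge\frac12\sqrt{n-1}\,\mathrm{TV}(y)$.

*Proof.* Put $\bar H=(m/c_0)H$. By (6), all $t_l$ are positive, and
$$\big((\omega')^TM\omega\big)^2\le m\|\omega'\|_H^2\|\omega\|^2\le\|\omega'\|_{\bar H}^2\ \omega^TM\omega.$$
Take first $\omega'=\omega=(x,0)$. Then take $\omega'=(0,y)$ and $\omega=(T^{-1}A^Ty,0)$. This gives
$$\|(x,0)\|_{\bar H}^2\ge\sum_lt_l\|x_l\|^2,\qquad\|(0,y)\|_{\bar H}^2\ge\sum_l\frac{\|A_l^Ty\|^2}{t_l}.\tag{27}$$
Let $S=\sum_lt_l$. Averaging over $\pm x$, for an $x$ with unit blocks, we obtain
$$\Theta(y)\ge S+\sum_l\frac{\|A_l^Ty\|^2}{t_l}.$$

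Some column $i\le\nu-1$ has total weight at most $S/(\nu-1)$. Let $y$ be the indicator of the first $i$ columns. Then $\mathrm{TV}(y)\le2\nu$, and the Cauchy–Schwarz inequality gives
$$\Theta(y)\ge S+\frac{\nu^2(\nu-1)}S\ge2\nu\sqrt{\nu-1}.$$

At least $n-1$ pixels have $A_l\ne0$, so one of them has $t_l\le S/(n-1)$. Its indicator $y$ satisfies $\|A_l^Ty\|\ge1$ and $\mathrm{TV}(y)\le4$. Hence $\Theta(y)\ge S+(n-1)/S\ge2\sqrt{n-1}$. $\square$

**Remarks:**

**R1:** For the matrices (8), write $\bar H=\mathrm{diag}(h_xI,h_yI)$. Then (27) gives $h_xh_y\ge\|A\|^2\ge2$. The right side of (7), maximized over $x\in\mathcal X$, is therefore at least
$$\frac{nh_x+h_y\|y-y^1\|^2}{4N}\ge\frac{\sqrt{2n}\,\|y-y^1\|}{2N}.\tag{28}$$

**R2:** The $1/N$ term of MAPDA can always match (28) up to an absolute factor. Take $\xi^\circ=Cy^1$ and $\beta=h_x$. Lemma 1 and $\log(1+t)\le t$ give
$$\mathcal E(Cy-\xi^\circ)\le4n\beta+\frac{98\|y-y^1\|^2}\beta\le49\big(nh_x+h_y\|y-y^1\|^2\big).$$
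The $1/N^2$ term of (24) has no counterpart in (7), because [6] treats $g$ implicitly. It is at most a constant times the left side of (28) once $N\ge L\beta$.

**R3:** To model grid refinement, let $\lambda=\Lambda/\nu$ and measure accuracy by $(P-P^*)/\nu\le\varepsilon$, with $\varepsilon\le1$. Suppose that $\Lambda>0$ is fixed and that $\|B\|$, $\|y^*-y^1\|/\nu$ and $\mathrm{TV}(y^*)/\nu$ stay bounded. Then (25), with $L=O(1/\nu)$ and $\beta=1/\nu$, gives the last row of Table 1.

Table 1. Iteration bounds under grid refinement.

| Method | Setting | Order of the bound |
|---|---|---|
| Chambolle–Pock [4], APPA [6] | any $B$ | $\sqrt n/\varepsilon$ |
| Accelerated primal-dual [5] | any $B$ | $\varepsilon^{-1/2}+\sqrt n/\varepsilon$ |
| Accelerated Chambolle–Pock [4] | $B=I$ | $\sqrt{n/\varepsilon}$ |
| Laplacian preconditioning [15] | $B=I$, bounded data of bounded variation | $\varepsilon^{-3/2}$ |
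| MAPDA | any $B$ | $\log^2n/\varepsilon$ |

The MAPDA bound is smaller than that of [15] when $\varepsilon\ll\log^{-4}n$. For denoising, the third row is smaller than the last when $\varepsilon\ll n^{-1}\log^4n$. Corollary 2 addresses that range.

## 5. Conclusion

We have replaced the fixed correction metric of the adaptive proximal point algorithm by one generated from an explicit multiscale potential. For the unconstrained isotropic model with any blur, the resulting method converges for all adaptive nonsymmetric matrices satisfying A1 and A2. The $1/N$ term of its error is governed by the total variation of the solution, up to logarithmic factors, and the Euclidean distance contributes only at order $1/N^2$.

These are worst-case bounds. The constants have not been optimized, and we report no numerical experiments. We do not know whether the factor $\log^2n$ is necessary, and constraints on the pixel values are not covered.

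## Appendix

Here we verify the statements made about the matrices (26).

**Lemma A1:** If $|\theta_k|\le1$, the matrices (26) satisfy A1 and A2 with $c_0=2$ and $m=16$.

*Proof.* Write $\|x\|_k^2=\sum_lW_l^k\|x_l\|^2$ and $\|\xi\|_k^2=\sum_j\xi_j^2/w_j^k$. By the Cauchy–Schwarz inequality, (9) and (12),
$$|x^TG\xi|\le\Big(\sum_{l,j}\|G_{lj}\|w_j^k\|x_l\|^2\Big)^{1/2}\Big(\sum_{l,j}\|G_{lj}\|\frac{\xi_j^2}{w_j^k}\Big)^{1/2}\le\|x\|_k\|\xi\|_k.$$
This is the estimate behind diagonal preconditioning [22]. It gives
$$u^TM_ku=3\|u\|_{H_k}^2-(1+\theta_k)x^TG\xi\ge2\|u\|_{H_k}^2.$$
For any $u'=(x',\xi')$, it also gives
$$|(u')^TM_ku|\le3\|u'\|_{H_k}\|u\|_{H_k}+\|x'\|_k\|\xi\|_k+\|\xi'\|_k\|x\|_k\le4\|u'\|_{H_k}\|u\|_{H_k}.$$
Taking the supremum over $u'$ proves A2. $\square$

**Lemma A2:** The prediction step of MAPDA solves (15a)–(15b) for the matrices (26). Apart from the products with $B$ and $B^T$, an iteration costs $O(n)$ operations.

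*Proof.* In the $\xi$-block of (15a), the terms containing $\tilde x^k$ cancel. What remains is $\tilde\xi_j^k=\xi_j'+w_j^k\zeta_j^k/3$. Together with (15b) and (9), this gives
$$(Cy^{k+1}-\tilde\xi^k)_j=(Cy'-\xi')_j-\big(\sigma_k\kappa_j^2+w_j^k/3\big)\zeta_j^k.$$
The inclusion in (15b) says that this number lies in the normal cone of $[-2,2]$ at $\zeta_j^k$. That is the stated formula for $\zeta_j^k$. The $x$-block of (15a) is the stated projection.

Products with $C$ and $C^T$ take one pass through the splitting tree, which has $2n-1$ nodes. Column $j$ of $G$ is supported along the boundaries of the two halves of $R_j$, so it has $O(\sqrt{|R_j|})$ nonzero entries.

Generation $i$ of the tree consists of at most $2^i$ disjoint rectangles. By the Cauchy–Schwarz inequality it contributes $O(\sqrt{2^in})$ nonzero entries. Since $2^J\le4n$, the total over $i<J$ is $O(n)$. Thus $G$ can be formed and applied, and (12) and (14) evaluated, in $O(n)$ operations. All other steps are componentwise. $\square$
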